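# REALIZATION PROBLEMS FOR INCLUSIONS OF REGULAR PATTERN AND CO-REGULAR PATTERN LANGUAGES

Claude

*Autonomous unpublished manuscript*

Abstract. A *regular pattern* is a string of constants and pairwise distinct variables, and it generates a language by nonempty substitution. Its *co-pattern* generates the strings that are at least as long as the pattern and do not match it. This paper studies the converse of the inclusion problem: inclusions and non-inclusions are prescribed, and the patterns are unknown. We show that such conditions, with no constants and with at most three languages in each, describe every recursively enumerable relation on regular patterns, up to renaming letters, reversal, and a common prefix and suffix. Hence their solvability is undecidable over every alphabet with at least two letters. Over a finite alphabet of this kind, it is also undecidable whether a Venn diagram can be realized by regular pattern languages.

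**1 Introduction.** Pattern languages go back to Angluin [1]. Their inclusion problem is undecidable (Jiang et al. [6]), even over a fixed alphabet (Freydenberger and Reidenbach [4]). The *regular* patterns of Shinohara [11], in which no variable is repeated, generate regular languages, so their inclusions are decidable. These inclusions also obey general laws. For example, with five or more letters, $L(p)\subseteq L(q_1)\cup L(q_2)$ implies $L(p)\subseteq L(q_1)$ or $L(p)\subseteq L(q_2)$ (Sato et al. [10]).

Motivated by decision trees over regular patterns, Terada [12] studied the inclusions

$$
\begin{array}{ll}
\text{(I)} & L(\pi)\subseteq L(\tau_1)\cup L(\tau_2),\\
\text{(II)} & L(\pi_1)\cap L(\pi_2)\subseteq L(\tau),\\
\text{(III)} & L(\pi_1)\cap L(\pi_2)\subseteq L(\tau_1)\cup L(\tau_2),
\end{array}
$$

in which each argument is a regular pattern or a co-pattern, and gave syntactic criteria for them over sufficiently large alphabets. It is natural to ask *which combinations of such inclusions and non-inclusions can occur*, or equivalently, what all the laws are.

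We show that no effective list of the laws exists. In fact, constant-free conditions of type (I) alone, or of type (II) alone, can impose any recursively enumerable relation on unknown patterns, up to some natural symmetries (Theorem 4.1). This holds for every alphabet with at least two letters, including infinite ones. Over a finite alphabet, undecidability persists for Venn diagrams of patterns without co-patterns (Theorem 5.1).

The closest earlier work concerns the subsequence order on strings. Without constants, its existential theory is decidable (Kuske [9]) and its $\exists\forall$ theory is not (Karandikar and Schnoebelen [8]). With constants, the existential theory is undecidable (Halfon et al. [5]), and over three or more letters it defines all recursively enumerable relations (Baumann et al. [2]). The last theorem is the model for ours, though we do not use it. Our conditions have no constants, and their only universal quantifier is the one inside an inclusion. The main new point is that they still determine lengths, single variables and single letters. The later use of commutation and letter counting follows [3, 5], and we check computations by shifting sets of positions in the manner of Jones and Matijasevič [7].

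2020 *Mathematics Subject Classification.* 68Q45, 68R15, 03D35.
*Key words and phrases.* regular pattern, co-pattern, inclusion system, Venn diagram, undecidability.

**2 Patterns, Co-Patterns and Inclusion Systems.** Let $\Sigma$ be a finite or countably infinite alphabet containing distinct letters $a,b$. All patterns are regular, and the names of their variables are irrelevant. We therefore write every variable as $x$, so that a *pattern* is an element of $(\Sigma\cup\{x\})^+$. From now on, a *string* is a pattern without variables. The language $L(p)$ is obtained by replacing the occurrences of $x$ independently by nonempty strings. We write $l_p$ for the length of $p$, and put $S_1(p)=L(p)\cap\Sigma^{l_p}$. Two patterns *meet* if their languages intersect.

Put $\chi_n=x^n$ and $X^+=\{\chi_n\mid n\ge1\}$. A pattern outside $X^+$ is *proper*. As in [12], a proper pattern $p$ has a *co-pattern* $p^c$, with

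$$L(p^c)=\Sigma^{\ge l_p}-L(p),\qquad l_{p^c}=l_p .$$

A *gap* of $p$ is a maximal factor consisting of variables. If $p$ has a gap, its *head* is the part before the first gap and its *tail* is the part after the last gap. Either may be empty. A *stretching* of $p$ is obtained by lengthening gaps.

**Lemma 2.1** *Let $p,q$ be patterns, and let $\pi,\tau$ be patterns or co-patterns.*

*(1) $L(\pi)\subseteq L(\tau)$ implies $l_\tau\le l_\pi$.*

*(2) If $L(p)\subseteq L(q)$, each letter occurs in $p$ at least as often as in $q$. If moreover $q$ has a gap, then $p$ begins with the head of $q$ and ends with its tail.*

*(3) If $l_p=l_q$, each of $L(p)\subseteq L(q)$ and $S_1(p)\subseteq S_1(q)$ holds iff every constant of $q$ occurs in $p$ at the same position.*

*(4) Two patterns with gaps meet iff one head is a prefix of the other and one tail is a suffix of the other.*

*(5) A pattern $p$ with $g\ge1$ gaps has $\binom{j+g-1}{j}$ stretchings of length $l_p+j$. The union of their languages is $L(p)\cap\Sigma^{\ge l_p+j}$.*

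*(6) If $L(q)\subseteq L(p)$ and $s$ is a stretching of $p$ with $S_1(s)\subseteq S_1(q)$, then $s=q$.*

*Proof.* Assertion (1) holds because the shortest strings of $L(\pi)$ have length $l_\pi$. To count a letter in (2), replace all variables of $p$ by a different letter. For the head and tail, compare the two strings obtained by replacing all variables by $a$ and by $b$. Assertions (3) and (5) are immediate.

The condition in (4) is clearly necessary. Conversely, let $U$ be the longer head and $V$ the longer tail. For $w\in L(p)$ and $w'\in L(q)$, the string $Uww'V$ lies in both languages.

In (6), every constant of $q$ occurs in $s$ at the same position by (3), and $q$ has at least as many constants as $s$ by (2). ∎

In particular, $L(p)=L(q)$ implies $p=q$.

A *system* of type (I), (II) or (III) is a finite set of inclusions of that type and negations of such inclusions, in which every argument is $z$ or $z^c$ for an unknown $z$. A *solution* assigns patterns to the unknowns so that all these statements hold. An unknown that occurs as $z^c$ must receive a proper pattern.

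Finitely many systems *realize* a relation $R$ if $R$ consists of the values taken by $(z_1,\dots,z_n)$ in the solutions of at least one of them. Further unknowns are allowed. We call $R$ *realizable* if it is realized by systems of type (I) and also by systems of type (II). It is then realized by systems of type (III) as well.

Realizable relations are closed under conjunction, disjunction and existential quantification. A plain inclusion $L(\pi)\subseteq L(\tau)$ can be written in every type, and $L(z^c)\subseteq L(z^c)$ says that $z$ is proper. Inclusions between given patterns can be tested with finite automata; for infinite $\Sigma$, one letter beyond those in the patterns suffices. Thus every realizable relation is recursively enumerable (r.e. for short).

The next lemma limits what a system can say.

**Lemma 2.2** *Permuting $\Sigma$ and reversing all patterns both carry solutions to solutions. If $\sharp\Sigma\ge5$ and $u,v\in\Sigma^*$, so does the map $\varphi$ given by $\varphi(p)=upv$ for proper $p$ and $\varphi(\chi_n)=\chi_{n+|uv|}$.*

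*Proof.* The first assertion is clear. For the second, consider one inclusion. Choose a constant from each of its at most four proper patterns, and let $d$ be another letter. Then $d^n$ matches none of these patterns.

For a string $s$ of length $n+|uv|$ with $n\ge1$, put $\bar s=w$ if $s=uwv$, and $\bar s=d^n$ otherwise. For every argument $\pi$ of the inclusion, $s\in L(\varphi(\pi))$ iff $\bar s\in L(\pi)$, where $\varphi(p^c)=\varphi(p)^c$. The map $s\mapsto\bar s$ is onto $\Sigma^+$, and no $L(\varphi(\pi))$ contains a string of length at most $|uv|$. Hence the truth value of the inclusion is unchanged. ∎

**3 Realization Problem (1).** We begin with conditions on the length and shape of unknown patterns.

**Theorem 3.1** *The relations on proper patterns listed in Table 1 are realizable.*

| Relation | Meaning |
|---|---|
| $\mathrm{Str}(p)$ | $p$ is a string |
| $l_p\le l_q$, $\ l_p<l_q$ | comparison of lengths |
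| $\mathrm{Meet}(p,q)$, $\ \neg\mathrm{Meet}(p,q)$ | $p$ and $q$ meet, do not meet |
| $\mathrm{Clash}(p,q)$ | $l_q\le l_p$ and $S_1(p)\cap L(q)=\emptyset$ |
| $\mathrm{Gap}(p)$ | $p$ has exactly one gap |
| $\mathrm{Next}(p,q)$ | $l_q=l_p+1\ge4$ |
| $\mathrm{One}(p)$ | $p=uxv$ with $u,v\in\Sigma^{\ge2}$ |

Table 1: Realizable Relations

The four lemmas below establish the rows in order.

**Lemma 3.2** *Let $p,q$ be proper patterns.*

*(1) $t\in X^+$ iff $L(r)\subseteq L(t)$ and $L(r^c)\subseteq L(t)$ for some proper $r$.*

*(2) $\mathrm{Str}(p)$ iff $L(t)\subseteq L(p^c)$ for some $t\in X^+$.*

*(3) $l_p<l_q$ iff $L(q)\subseteq L(t)$ and $L(p)\not\subseteq L(t)$ for some $t\in X^+$.*

*(4) $l_p\le l_q$ iff there are proper $r,s$ such that $L(r)\subseteq L(p)$, $L(q^c)\subseteq L(s^c)$, and either $r=s$ or $L(s)\subseteq L(r^c)$.*

*(5) If $l_q\le l_p$, then $\mathrm{Meet}(p,q)$ iff $L(p)\not\subseteq L(q^c)$.*

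*(6) If $l_q\le l_p$, then $\mathrm{Clash}(p,q)$ iff $L(p)\not\subseteq L(t)$ and $L(p)\cap L(q)\subseteq L(t)$ for some $t\in X^+$. The last inclusion is equivalent to $L(p)\subseteq L(q^c)\cup L(t)$.*

*Proof.* The two inclusions in (1) say that $\Sigma^{\ge l_r}\subseteq L(t)$. The condition in (2) says that $L(p)$ is bounded in length. Assertions (3), (5) and (6) follow from the definitions, taking $t=\chi_{l_p+1}$ where a witness is needed.

The conditions in (4) give $l_p\le l_r\le l_s\le l_q$ by Lemma 2.1(1). Conversely, if $l_p\le l_q$, they hold for any $r\in S_1(p)$ and $s\in S_1(q)$. ∎

**Lemma 3.3** *For a proper pattern $p$, $\mathrm{Gap}(p)$ holds iff there is a proper $q$ with $l_p<l_q$, $L(q)\subseteq L(p)$ and $L(q^c)\subseteq L(p^c)$.*

*Proof.* When $l_p<l_q$, the two inclusions say that $L(q)=L(p)\cap\Sigma^{\ge l_q}$. If $p$ has one gap, any longer stretching serves as $q$. Conversely, the equality implies that $p$ has a gap. By Lemma 2.1(6), every stretching of length $l_q$ equals $q$. By Lemma 2.1(5), there is only one gap. ∎

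**Lemma 3.4** *For proper patterns $p,q$, $\mathrm{Next}(p,q)$ holds iff there are proper $r,r_1,r_2$ and a string $w$ such that*

*(a) $l_r=l_p<l_q=l_{r_1}=l_{r_2}=l_w$,*

*(b) $L(w)\subseteq L(r_i)\subseteq L(r)$ for $i=1,2$, and $L(r_1)$, $L(r_2)$ are incomparable,*

*(c) $L(r)\cap L(r_1^c)\subseteq L(r_2)$.*

*Under (a), condition (c) is equivalent to $L(r_1^c)\subseteq L(r^c)\cup L(r_2)$.*

*Proof.* Under (a), both forms of (c) say that $L(r)\cap\Sigma^{\ge l_q}\subseteq L(r_1)\cup L(r_2)$. If $l_p=n\ge3$ and $l_q=n+1$, take

$$r=xa\chi_{n-2},\quad r_1=xxa\chi_{n-2},\quad r_2=xa\chi_{n-1},\quad w=a^{n+1}.$$

Conversely, assume (a)–(c). Then $r$ has a gap. Let $s$ be a stretching of $r$ of length $l_q$, so that $S_1(s)\subseteq S_1(r_1)\cup S_1(r_2)$.

Suppose that $S_1(s)$ is included in neither set. For $i=1,2$, there is a position $k_i$ where $r_i$ has a constant and $s$ has a different symbol. If $k_1=k_2$, these two constants agree, because of $w$. So in every case some string of $S_1(s)$ differs from $r_1$ at $k_1$ and from $r_2$ at $k_2$, a contradiction. Lemma 2.1(6) now gives $s\in\{r_1,r_2\}$.

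If $s$ were the only stretching of this length, $L(s)$ would include both $L(r_i)$, contrary to (b). Thus there are exactly two. By Lemma 2.1(5), $r$ has two gaps and $l_q=l_r+1$. In particular $l_r\ge3$. ∎

**Lemma 3.5** *For a proper pattern $e$ of length $l$, $\mathrm{One}(e)$ holds iff $\mathrm{Gap}(e)$ holds and there are proper one-gap patterns $r,p_1,\dots,p_4$ such that*

*(a) $l_r=l+2$ and $l_{p_i}=l-1\ge4$ for all $i$,*

*(b) $L(r)\subseteq L(e)\subseteq L(p_2)\cap L(p_3)$, $\ L(r)\subseteq L(p_1)\subseteq L(p_3)$, $\ L(r)\subseteq L(p_4)\subseteq L(p_2)$,*

*(c) $\mathrm{Clash}(p_1,p_2)$ and $\mathrm{Clash}(p_3,p_4)$.*

*Proof.* Let $e=uxv$ with $|u|,|v|\ge2$. Choose a letter $\alpha$ different from the first letter of $v$, and a letter $\beta$ different from the last letter of $u$. The conditions hold for

$$r=u\alpha x\beta v,\quad p_1=u\alpha\chi_{|v|-1},\quad p_2=\chi_{|u|}v,\quad p_3=u\chi_{|v|},\quad p_4=\chi_{|u|-1}\beta v .$$

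Conversely, assume the conditions. Write $\lambda(p)$ and $\rho(p)$ for the lengths of the head and tail of $p$. By (b), all heads are prefixes of the head of $r$, and all tails are suffixes of its tail. Patterns of equal length clash only if they have different constants at some position. For the pairs in (c), that position must lie in the head of one pattern and the tail of the other.

Reversing all patterns if necessary, we may assume that the head of $p_1$ overlaps the tail of $p_2$, that is,

$$\lambda(p_1)+\rho(p_2)\ge l .$$

Since $\lambda(p_1)+\rho(p_1)\le l-2$, we obtain $\rho(p_3)\le\rho(p_1)<\rho(p_2)\le\rho(p_4)$. So the tail of $p_3$ cannot overlap the head of $p_4$, and the second clash gives

$$\lambda(p_3)+\rho(p_4)\ge l .$$

Also $\lambda(p_1)+\rho(p_4)\le\lambda(r)+\rho(r)\le l+1$. Adding the two displayed inequalities, we get

$$\lambda(e)+\rho(e)\ge\lambda(p_3)+\rho(p_2)\ge l-1 .$$

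Hence $e$ has exactly one variable. Finally, $\lambda(p_1),\rho(p_4)\le l-2$ gives $\rho(e),\lambda(e)\ge2$. ∎

**4 Realization Problem (2).** We turn to arbitrary relations. Fix a finite alphabet $A$ with $\{a,b\}\subseteq A\subseteq\Sigma$. A *copy* of a tuple $(p_1,\dots,p_n)$ of patterns over $A$ is a tuple

$$\bigl(u\,h(p_1)\,v,\ \dots,\ u\,h(p_n)\,v\bigr),\qquad u,v\in\Sigma^{\ge2},$$

where $h$ renames the letters by an injection $A\to\Sigma$ and reverses either all the patterns or none. For a relation $R$, let $R^\circ$ be the set of all copies of its members. Lemma 2.2 shows why renaming, reversal and a common prefix and suffix have to be allowed.

**Theorem 4.1** *For every r.e. relation $R$ on patterns over $A$, the relation $R^\circ$ is realizable. The systems can be computed from a Turing machine accepting $R$, and they do not depend on $\Sigma$.*

The proof takes six lemmas. The first provides a substitute for constants. A *frame* is a tuple of patterns $e,f_1,f_2,g_1,g_2$ and $k_\alpha$ $(\alpha\in A)$ with the following properties.

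- The patterns $e,f_i,g_i$ satisfy One.
- The patterns $f_i,g_i$ have length $l_e+1$, and their languages are included in $L(e)$.
- Each $f_i$ meets each $g_j$, but $f_1$ does not meet $f_2$ and $g_1$ does not meet $g_2$.
- The $k_\alpha$ are distinct strings of $S_1(e)$.

By Theorem 3.1, being a frame is realizable.

**Lemma 4.2** *Up to a permutation of $\Sigma$ and reversal, the frames are exactly the tuples*

$$e=uxv,\quad f_i=ua_ixv,\quad g_i=uxb_iv,\quad k_\alpha=u\alpha v,$$

*where $u,v\in\Sigma^{\ge2}$, and $a_1\ne a_2$ and $b_1\ne b_2$ are letters.*

*Proof.* These tuples are frames by Lemma 2.1(4). In any frame, $e=uxv$. By Lemma 2.1(1) and (2), the patterns whose languages are included in $L(e)$ are those of the form $upv$. So each $f_i$ and $g_i$ has one of the shapes $u\alpha xv$ and $ux\alpha v$. Two such patterns fail to meet iff they have the same shape and different letters. It follows that the $f_i$ have one shape and the $g_i$ the other. Finally, $k_\alpha=u\,h(\alpha)\,v$ for an injection $h$, which extends to a permutation of $\Sigma$. ∎

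Call the displayed frames *normal*. A relation $R$ on patterns is *expressible* if there is a realizable relation which, for every normal frame $F$, holds of $(F,z_1,\dots,z_n)$ exactly when $z_i=up_iv$ for some $(p_1,\dots,p_n)\in R$. Expressible relations are closed under conjunction, disjunction and existential quantification.

The pattern $upv$ is proper, has length at least five, and generates $uL(p)v$. By Theorem 3.1, the following are therefore expressible for arbitrary patterns:

- inclusion, non-inclusion, Str and Clash;
- comparison of lengths, $l_p=1$ and $l_q=l_p+1$;
- $w\in S_1(p)$, and the property of having exactly one variable;
- equality to a given letter of $A$.

**Lemma 4.3** *The prefix, suffix and concatenation relations on strings are expressible.*

*Proof.* We claim that $s$ is a prefix of $w$ iff $l_s\le l_w$ and there are a string $s'$, a pattern $d$ with exactly one variable, and a proper one-gap pattern $r$ such that

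$$s,s'\in S_1(d),\qquad usv,\ uwv\in L(r),\qquad us'v\notin L(r),$$

and each of $udv$ and $r$ meets both $g_1$ and $g_2$. Here $r$ is an ordinary unknown and need not have the form $upv$.

If $s$ is a prefix of $w$, take $r=usx$. Obtain $d$ and $s'$ from $s$ by replacing its last letter by $x$ and by another letter, respectively.

Conversely, by Lemma 2.1(4), the tails of $udv$ and $r$ have length at most $|v|$. So $d$ ends with its variable, and $usv$, $us'v$ differ only at position $|us|$. Since $r$ distinguishes these strings and its tail does not reach that position, its head does. Thus $us$ is a prefix of the head of $r$, and so of $uwv$. This proves the claim. The suffix relation is symmetric, with $f_1,f_2$ in place of $g_1,g_2$.

For a string $\alpha$ of length one, $w=s\alpha$ holds iff $l_w=l_s+1$, $s$ is a prefix of $w$, and $\alpha$ is a suffix of $w$. In general, $w=st$ holds iff there are distinct $\alpha,\beta\in\Sigma$, strings $w',t'$, and a pattern $d$ with exactly one variable such that

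- $w,w'\in S_1(d)$ and $l_t=l_{t'}$;
- $s\alpha,\ s\beta,\ \alpha,\ \beta$ are prefixes of $w,\ w',\ t,\ t'$, respectively;
- $t,t'$ are suffixes of $w,w'$, respectively.

Indeed, under these conditions the unique position where $w$ and $w'$ differ is both $l_s+1$ and $l_w-l_t+1$. For the converse, change the first letter of $t$. ∎

It follows that equality to any fixed string over $A$ is expressible. The same holds for a fixed pattern $p$ over $A$, because $p$ is determined by its length and by which strings of $A^{l_p}$ it matches. We code a number $n\ge0$ by any string of length $n+1$. Concatenation then expresses linear equations and inequalities between numbers and lengths. For a fixed primitive string $z$ over $A$, it also expresses $z^+=\{w\mid zw=wz\}$.

Let $P_\alpha(p)$ be the set of positions of the letter $\alpha$ in $p$. We call $p$ *$\alpha$-sparse* if this set contains neither the first position, nor the last, nor two consecutive positions. Put $K_\alpha(m)=(x\alpha)^mx$. By Lemma 2.1(2),

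$$L(p)\subseteq L(K_\alpha(m))\ \Longrightarrow\ \sharp P_\alpha(p)\ge m, \tag{$*$}$$

and the converse holds when $p$ is $\alpha$-sparse.

**Lemma 4.4** *For each $\alpha\in A$, the following relations are expressible:*

*(1) $p=K_\alpha(m)$;*

*(2) $w$ is an $\alpha$-sparse string and $\sharp P_\alpha(w)=m$;*

*(3) $w$ is an $\alpha$-sparse string, $w'$ is a string, and $P_\alpha(w)\subseteq P_\alpha(w')$.*

*Proof.* Choose $\beta\in A-\{\alpha\}$.

(1) The cases $m=0,1$ concern fixed patterns. For $m\ge2$, require that

- $\alpha^{2m+1}\in S_1(p)$;
- $L(p)$ is included in none of $L(\alpha x)$, $L(x\alpha)$, $L(x\alpha\alpha x)$;
- $\mathrm{Clash}(p,q)$ holds for $q=\beta\beta x,\ x\beta\beta x,\ x\beta\beta$.

The pattern $K_\alpha(m)$ satisfies these conditions. Conversely, the first says that $p$ has length $2m+1$ and no constant other than $\alpha$. The second makes $p$ $\alpha$-sparse, and the third excludes the factor $xx$.

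(2) A string $w$ is $\alpha$-sparse iff it matches none of $\alpha$, $\alpha x$, $x\alpha$, $x\alpha\alpha x$. The count is then given by $w\in L(K_\alpha(m))-L(K_\alpha(m+1))$.

(3) By appending strings of $\beta^+$, we may assume $l_w=l_{w'}$. Put $m=\sharp P_\alpha(w)$, and require a pattern $p$ with $w,w'\in S_1(p)$ and $L(p)\subseteq L(K_\alpha(m))$. If $p$ exists, then $P_\alpha(p)\subseteq P_\alpha(w)\cap P_\alpha(w')$, and $(*)$ gives $P_\alpha(p)=P_\alpha(w)$. Conversely, obtain $p$ from $w$ by replacing every letter other than $\alpha$ by $x$. ∎

Below, a *set* is a finite set of positive integers. We write $[1,n]=\{1,\dots,n\}$, $3S=\{3s\mid s\in S\}$ and $S+k=\{s+k\mid s\in S\}$. A *code* of $S$ is a $b$-sparse string $w$ with $P_b(w)=3S$. Every set has a code. A relation involving sets and numbers is called expressible if the corresponding relation on all their codes is.

**Lemma 4.5** *The following are expressible:*

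*(1) being a code, $S\subseteq T$, $\sharp S=m$, $S=[1,n]$, $T=S+k$ and $S\cap T=\emptyset$;*

*(2) any fixed inclusion between terms built from sets by $\cup$, $\cap$ and $-$;*

*(3) for each $\alpha\in A$, the relation $3S\subseteq P_\alpha(w)$ between a set and a string.*

*Proof.* (1) We use Lemma 4.4. A $b$-sparse string $w$ is a code iff $P_b(w)\subseteq P_b((aab)^n)$ for some $n\ge1$. Inclusion and cardinality are immediate, and the same periodic strings then give the intervals. If $w$ codes $S$, then $a^{3k}w$ codes $S+k$.

If $w'$ codes $T$, then $P_b(aw')=3T+1$. The set $3S\cup(3T+1)$ has two consecutive elements iff $S\cap T\ne\emptyset$. Hence $S\cap T=\emptyset$ iff $P_b(w)$ and $P_b(aw')$ are both included in $P_b(y)$ for some $b$-sparse string $y$.

(2) Given $S_1,\dots,S_k$, require an interval $[1,n]$ including them, and pairwise disjoint subsets $T_I$ $(I\subseteq[1,k])$ of this interval whose cardinalities sum to $n$. Require $T_I\subseteq S_i$ for $i\in I$, and $T_I\cap S_i=\emptyset$ for $i\notin I$. The $T_I$ are then the regions into which the $S_i$ divide $[1,n]$. The given inclusion says that certain regions are empty.

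(3) For $\alpha=b$ this is Lemma 4.4(3). For $\alpha\ne b$, require $n\ge1$ with $S\subseteq[1,n]$, and an $\alpha$-sparse string $y$ with

$$P_\alpha(y)\subseteq P_\alpha((bb\alpha)^n),\qquad 3([1,n]-S)\subseteq P_b(y),\qquad \sharp P_\alpha(y)=\sharp S .$$

These conditions force $P_\alpha(y)=3S$. They hold for the string of length $3n+1$ with $\alpha$ on $3S$ and $b$ elsewhere. It remains to require $P_\alpha(y)\subseteq P_\alpha(w)$. ∎

**Lemma 4.6** *Every r.e. relation on sets and numbers is expressible.*

*Proof.* Replacing each number $n$ by $[1,n]$, we need only consider sets $S_1,\dots,S_k$. For any $N\ge1$ with all $S_i\subseteq[1,N]$, present the tuple by its characteristic sequence of length $N$ over $\{0,1\}^k$. Take a deterministic one-tape machine accepting exactly the presentations of tuples in the relation. We assume that it never moves left of the first input cell, and that it stays still after halting.

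Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a wall symbol. The next content of a cell is a function $\delta:\Gamma^3\to\Gamma$ of its own content and those of its two neighbours. We let walls remain walls, and let a machine head that moves onto a wall disappear. The machine accepts iff there are numbers $M>W>N$ and $\gamma_1,\dots,\gamma_M\in\Gamma$ such that

(i) $\gamma_1\cdots\gamma_{W+1}$ is the initial configuration, padded with blanks, between two walls;

(ii) $\gamma_{j+W}=\delta(\gamma_{j-1},\gamma_j,\gamma_{j+1})$ for $2\le j\le M-W$;

(iii) some $\gamma_j$ contains the accepting state.

Indeed, by (i) and (ii), the successive blocks of length $W$ are the successive configurations for as long as the head stays between the walls. After that they contain no state.

Represent the sequence by the partition of $[1,M]$ into the sets $T_\gamma=\{j\mid\gamma_j=\gamma\}$. Condition (i) equates each $T_\gamma\cap[1,W+1]$ with a fixed Boolean combination of the sets $S_i+1$ and the intervals $[1,m]$ for $m=1,\,2,\,N+1,\,W,\,W+1$. Condition (ii) says that, for all $\gamma,\gamma',\gamma''\in\Gamma$,

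$$(T_\gamma+W+1)\cap(T_{\gamma'}+W)\cap(T_{\gamma''}+W-1)\cap[1,M]\ \subseteq\ T_{\delta(\gamma,\gamma',\gamma'')}.$$

Condition (iii) says that one of certain $T_\gamma$ is nonempty. Lemma 4.5 expresses all three. ∎

The *description* of a pattern $p$ over $A$ is the tuple $(l_p,(P_\alpha(p))_{\alpha\in A})$.

**Lemma 4.7** *The relation "$p$ is the pattern over $A$ with description $(n,(S_\alpha)_{\alpha\in A})$" is expressible.*

*Proof.* By Lemma 4.6, we may require that the data describe some pattern $p_0$. We may also distinguish decidable cases, and use any sets and numbers computed from the data. We have to express $p=p_0$.

*Case 1: $p_0$ is a string.* Require that $p$ is a string of length $n$ and that

$$3\{s\mid 3s-i\in S_\alpha\}\subseteq P_\alpha(a^ip)\qquad(\alpha\in A,\ i=0,1,2).$$

This says that $p$ has $\alpha$ at every position of $S_\alpha$.

In the remaining cases, let $w_a$ and $w_b$ be obtained from $p_0$ by replacing every variable by $a$ and by $b$, respectively. They are available by Case 1. We require $w_a,w_b\in S_1(p)$. Then $l_p=n$, and every constant of $p$ occurs in $p_0$ at the same position. It remains to force $p$ to contain all constants of $p_0$.

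*Case 2: for some $\alpha$, $p_0$ is $\alpha$-sparse and has no constant other than $\alpha$.* By $(*)$ and its converse, it suffices to require $L(p)\subseteq L(K_\alpha(\sharp S_\alpha))$.

*Case 3: any other $p_0$.* Here $n\ge2$. For $\alpha\in A$ and $i=0,1$, let $q_{\alpha,i}$ be the pattern of length $n$ with $\alpha$ at the positions

$$\{j\in S_\alpha\mid 1<j<n,\ j\equiv i \pmod 2\}$$

and with variables elsewhere. These patterns are available by Case 2. Require $L(p)\subseteq L(q_{\alpha,i})$ for all $\alpha,i$. Require also $L(p)\subseteq L(\alpha x)$ if $1\in S_\alpha$, and $L(p)\subseteq L(x\alpha)$ if $n\in S_\alpha$. The pattern $p_0$ satisfies these conditions. By Lemma 2.1(2) and (3), they force every constant of $p_0$ to occur in $p$ at the same position. ∎

*Proof of Theorem 4.1.* The descriptions of the tuples of $R$ form an r.e. relation on sets and numbers. By Lemmas 4.6 and 4.7, $R$ is expressible. Take the corresponding realizable relation, require $F$ to be a frame, and quantify $F$ existentially. Normal frames give exactly the tuples $(up_1v,\dots,up_nv)$ with $(p_1,\dots,p_n)\in R$ and $u,v\in\Sigma^{\ge2}$. By Lemma 4.2 and the first assertion of Lemma 2.2, arbitrary frames give exactly $R^\circ$. All the constructions are effective, and the systems written down depend only on $A$ and the machine. ∎

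For finite $\Sigma$ and $A=\Sigma$, call $R$ *invariant* if a tuple and any copy of it are either both in $R$ or both outside $R$.

**Corollary 4.8** *Let $\Sigma$ be finite and let $R$ be invariant. Then $R^\circ$ is realizable iff $R$ is r.e.*

*Proof.* One direction is Theorem 4.1. For the other, a realizable relation is r.e., and $(p_i)_i\in R$ iff $(aa\,p_i\,aa)_i\in R^\circ$. ∎

**Corollary 4.9** *Fix any $\Sigma$ with $\sharp\Sigma\ge2$ and any one of the types (I), (II), (III).*

*(1) It is undecidable whether a system has a solution.*

*(2) The unsolvable systems are not r.e.*

*(3) No computable function of the number of unknowns bounds the pattern lengths needed to solve a solvable system.*

*Proof.* Given a Turing machine, let $R=\{a\}$ if it halts on the empty input, and $R=\emptyset$ otherwise. Theorem 4.1 computes finitely many systems, at least one of which is solvable iff the machine halts. This proves (1). Proposed solutions can be checked, so a failure of (2) or (3) would make solvability decidable. ∎

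A system is unsolvable precisely when the law "its inclusions together imply one of the inclusions that it negates" is valid. Thus (2) rules out a sound and complete effective calculus for these laws.

**5 Realization Problem (3).** Lastly we remove the co-patterns. The *Venn diagram* of patterns $p_1,\dots,p_n$ is the family

$$\bigl\{\,\{i\mid w\in L(p_i)\}\ \bigm|\ w\in\Sigma^+\bigr\}.$$

In this section $\Sigma$ is finite, and $\sigma=\sharp\Sigma\ge2$.

**Theorem 5.1** *It is undecidable whether a given family of subsets of $[1,n]$ is the Venn diagram of $n$ regular patterns over $\Sigma$.*

A *Venn condition* states that a Boolean combination of the languages of unknown patterns is empty, or that it is nonempty. A relation is *Venn-definable* if it is obtained from such conditions by conjunction, disjunction and existential quantification. We need two lemmas.

**Lemma 5.2** *The relations $t=xx$ and $t\in X^+$ are Venn-definable.*

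*Proof.* Suppose that $L(t)$ and $\sigma$ other pattern languages partition $\Sigma^+$, and that $L(t)$ properly includes some pattern language. None of these $\sigma+1$ patterns is $x$, so every letter must be one of them. As $t$ is not a letter, $t=xx$. This defines $xx$.

Next consider a partition of $L(xx)$ into $\sigma$ pattern languages. Each part contains at most $\sigma$ strings of length two, with equality only for the patterns $\alpha x$ and $x\alpha$. Since $\alpha x$ meets $x\beta$, the partition is given by $\{\alpha x\mid\alpha\in\Sigma\}$ or by $\{x\alpha\mid\alpha\in\Sigma\}$. Two different partitions therefore supply all $2\sigma$ patterns. A pattern meets all of them iff it begins and ends with a variable. Call such a pattern *open*. By Lemma 2.1(4), only strings can fail to meet an open pattern.

Suppose that $t$ is open, that $L(t)\subsetneq L(xx)$, and that $L(xx)-L(t)$ is a union of $\sigma^2$ pattern languages. These languages are singletons and $l_t\ge3$, so $t=\chi_3$. This defines $\chi_3$.

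Now cover $L(\chi_3)$ by $\sigma$ proper subsets generated by open patterns. Counting strings of length three shows that these patterns are exactly the $x\alpha x$ $(\alpha\in\Sigma)$. Finally, $t\in X^+$ iff $t$ is open and $L(t)\not\subseteq L(x\alpha x)$ for every $\alpha$. ∎

**Lemma 5.3** *The relation $t=\chi_{l_p}$ is Venn-definable.*

*Proof.* A pattern is a string iff it fails to meet some member of $X^+$. So for each fixed $k$, we can say that a Boolean combination has exactly $k$ elements. For $t,t'\in X^+$, we claim that $l_{t'}=l_t+1\ge3$ iff some pattern $r$ satisfies

$$\sharp(L(r)-L(t))=\sigma,\qquad \sharp(L(r)-L(t'))=\sigma+\sigma^2 .$$

The first equation forces $r$ to have exactly one variable and $l_t=l_r+1$. The second then forces $l_{t'}=l_r+2$. Conversely, take $r=a^{l_t-2}x$.

Adding the pair $(x,xx)$, we obtain the successor relation on $X^+$. Now $t=\chi_{l_p}$ iff $t\in X^+$, $L(p)\subseteq L(t)$, and $L(p)\not\subseteq L(t')$ for the successor $t'$ of $t$. ∎

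*Proof of Theorem 5.1.* Take a system of type (I). For each unknown $z$ that occurs as $z^c$, introduce $t=\chi_{l_z}$ by Lemma 5.3, require $L(z)\ne L(t)$, and replace $L(z^c)$ by $L(t)-L(z)$. This gives a Boolean combination of Venn conditions which is satisfiable iff the system is solvable. Its truth depends only on the Venn diagram of all its unknowns, and the finitely many families that make it true can be listed. A decision procedure for Venn diagrams would therefore contradict Corollary 4.9(1). ∎

Two nearby problems are decidable. Over one letter, each language in question is empty, a singleton or of the form $\Sigma^{\ge n}$, and solvability reduces to Presburger arithmetic. Over five or more letters, a system of type (I) without co-patterns reduces to conditions on a finite partial order, by the law of [10] quoted in Section 1. Every finite partial order occurs, by Lemma 2.1(3).

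We leave open the solvability of systems that use only plain inclusions $L(\pi)\subseteq L(\tau)$, and the analogue of Theorem 5.1 for an infinite alphabet.
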